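# Semi-continuous and integer programs with few constraints: sparsity and algorithms under a tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study systems of $m$ linear equations in semi-continuous or integer variables, where the equations must hold exactly but the domains of the variables are enforced only up to a tolerance $\epsilon$. Our main result is a Carathéodory theorem that does not depend on the coefficients. For any real matrix and nonnegative variables without upper bounds, every solution is a convex combination of solutions within tolerance that have at most $m(\log_2(1/\epsilon)+O(\log\log(1/\epsilon)))$ nonzero entries. The leading term is optimal for integer variables. For semi-continuous variables and $m\ge3$, the order of magnitude is optimal, and no bound in terms of $m$ exists when $\epsilon=0$. For fixed $m$, we construct extended formulations of size polynomial in the input and $1/\epsilon$ that lie between the exact and the relaxed convex hull of a semi-continuous set. These allow finite upper bounds and local constraints on blocks of fixed dimension. Finally, we show that mixed-integer programs with a fixed number of constraints, besides bounds, can be solved up to an integrality tolerance $\epsilon$ in time polynomial in the input size and $1/\epsilon$.

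**Keywords:** Mixed-integer programming, semi-continuous variables, Carathéodory bounds, extended formulations.

## 1 Introduction

A semi-continuous variable takes either the value zero or a value in a prescribed interval $[l,u]$, where $u$ may be infinite. Such variables model activities that have a minimum operating level, for instance shipments subject to a minimum order. Semi-continuous knapsack sets are studied in [8], flows with minimum quantities in [15], and heuristics for the case $u=\infty$ in [12].

Angulo, Ahmed and Dey [2] look for tractable relaxations of semi-continuous network flow problems. They describe the convex hulls of two single-node sets. They also prove a sparsity theorem for transportation problems with $m$ customers, semi-continuous production and continuous shipments: at an extreme point, at most $m$ suppliers produce [2, Theorem 21]. This gives a polynomial algorithm for fixed $m$. Their proof uses the bipartite structure of the network, and they leave open both finite upper bounds and simultaneous inflows and outflows. We ask whether a small number of linking constraints is by itself a reason for sparsity and tractability.

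For integer variables, the known answers depend on the largest absolute entry $\Delta$ of an integer matrix $A$. If $Ax=b$ has a nonnegative integer solution, then it has one with at most $2m\log_2(4m\Delta)$ nonzero entries [9]; see [1] for an improvement. For fixed $m$, optimization takes pseudo-polynomial time [10, 18].

Two recent works consider approximate solutions. Kuhlmann, Oertel and Weismantel [16] show that the error of the best approximation of $b$ with $k$ columns decreases like $2^{-k/m}$. Their bound involves the determinant of a basis and, for pointed cones, assumes that the columns generate a simplicial cone. They leave open whether that assumption can be removed. Brinkop, Chen, Chen, Jansen and Zhang [6] compute an integer vector of at most optimal cost that violates each equation by at most $\epsilon\Delta$. Their running time is $2^{(m/\epsilon)^{O(m)}}$ times a polynomial.

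In this work we keep the equations exact and place a tolerance $\epsilon$ on the domains of the variables. Some tolerance is unavoidable. Without it, optimization over two equations in unbounded semi-continuous variables is $\mathcal{NP}$-hard, and three equations can force arbitrarily many variables to be positive. With it, we obtain three results.

1. For every real matrix, each nonnegative integer solution of $Ax=b$ is a convex combination of solutions with at most $m(\log_2(1/\epsilon)+O(\log\log(1/\epsilon)))$ nonzero entries, each within $\epsilon$ of a positive integer (Theorem 5). The leading term is optimal. The same bound holds for unbounded semi-continuous variables whose lower bounds are multiplied by $1-\epsilon$. As a consequence, the exponential decay of [16] holds for all cones, with no determinant in the bound.

2. Semi-continuous blocks of fixed dimension, linked by a fixed number of equations, have polynomial-size formulations that are exact up to a relative change of $\epsilon$ in the right-hand sides and bounds inside each block (Theorem 10). This gives an approximate solution to both problems left open in [2].

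3. A mixed-integer program with a fixed number of equations and arbitrary bounds can be solved up to integrality tolerance $\epsilon$ in time polynomial in the input size and $1/\epsilon$ (Theorem 14). For nonnegative variables without upper bounds, the first result reduces the time to $(m/\epsilon)^{O(m^3)}$ times a polynomial of fixed degree.

Section 2 defines the sets and settles the complexity of exact optimization. Section 3 contains the sparsity theorem and the lower bounds. The extended formulation is built in Section 4, and the algorithm for mixed-integer programs in Section 5. Section 6 lists open questions.

Throughout, $N:=\{1,\dots,n\}$, logarithms are in base 2, and $0<\epsilon\le1/4$ unless stated otherwise. The columns of $A$ are $a_1,\dots,a_n$. In algorithmic statements the data, including $\epsilon$, are rational and have encoding length $L$.

## 2 Semi-continuous sets with linking constraints

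For each $j\in N$, consider a *block*
$$X_j:=\{x\in\mathbb R^p:\ G_jx\le t_j,\ \ x_i\in\{0\}\cup[l_{ij},\infty)\ \ \forall i=1,\dots,p\},$$
where $l_{ij}\ge0$. Finite upper bounds, if any, are part of $G_jx\le t_j$. Given $A_j\in\mathbb R^{m\times p}$ and $b\in\mathbb R^m$, let
$$S:=\Big\{(x^1,\dots,x^n):\ \sum_{j\in N}A_jx^j=b,\ \ x^j\in X_j\ \ \forall j\in N\Big\}.$$
The relaxed set $S^\epsilon$ is obtained by replacing each $X_j$ with $\{\mu x:\ x\in X_j,\ |\mu-1|\le\epsilon\}$. Thus the right-hand sides and lower bounds of a block may be multiplied by a common factor close to one. The linking equations remain exact, and a variable that is switched off is exactly zero. Linking inequalities are handled by slack variables, each forming its own block.

The inflow set of [2] has $m=1$ and $p=2$, with local constraints $y_j-x_j\le t_j$. Adding upper bounds and outflows changes neither $m$ nor $p$. The transportation set of [2] with $m$ customers has $p=m+1$. When $p=1$ and there are no local constraints, we write
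$$S(A,b,l):=\{x\in\mathbb R^n:\ Ax=b,\ \ x_j\in\{0\}\cup[l_j,\infty)\ \ \forall j\in N\}.$$
Its relaxed set is $S(A,b,(1-\epsilon)l)$.

### 2.1 Complexity of optimization

The next lemma shows that three linear conditions can force many unbounded variables to be positive.

**Lemma 1.** *Let $s\ge1$, $0\le\epsilon\le s^{-2}4^{-s}$, and $w_j:=4^{s-j}$ for $j=1,\dots,s$. Let $Y_j\in\{0\}\cup[(1-\epsilon)w_j,\infty)$ for all $j$, and put $E_k:=\sum_{j}j^k(Y_j-w_j)$. If $E_0=0$, $|E_1|\le\frac1{8s}$ and $E_2\le0$, then $Y_j>0$ for all $j$.*

*Proof.* Otherwise, let $i$ be the first index with $Y_i=0$. Then
$$\sum_{j=1}^s\big((j-i)^2-1\big)(Y_j-w_j)=E_2-2iE_1+(i^2-1)E_0\le\frac14 .$$
The term $j=i$ equals $w_i$. The terms with $j>i$ add up to at least $-w_i\sum_{k\ge1}(k^2-1)4^{-k}=-\frac{11}{27}w_i$. The terms with $j<i$ add up to at least $-\epsilon s^2\sum_jw_j\ge-\frac13$. Since $w_i\ge1$, the whole sum is at least $\frac{16}{27}-\frac13=\frac7{27}>\frac14$, a contradiction. □

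**Proposition 2.** *Minimizing a linear function over $S(A,b,l)$ is $\mathcal{NP}$-hard, even if $m=2$.*

*Proof.* Take a Subset Sum instance with positive integers $\pi_1,\dots,\pi_s$ and target $\pi_0>0$. In the notation of Lemma 1, introduce variables $x_j,x_j'\in\{0\}\cup[w_j,\infty)$ and put $Y_j:=x_j+x_j'$. Impose the two equations
$$E_0=0,\qquad E_1+\eta\Big(\sum_{j=1}^s\frac{\pi_j}{w_j}x_j'-\pi_0\Big)=0,$$
where $1/\eta:=8s\,(4^s\sum_{j=1}^s\pi_j+\pi_0)$. We ask whether some feasible point has $E_2\le0$.

A subset with sum $\pi_0$ gives such a point: set $(x_j,x_j')=(0,w_j)$ on the subset and $(w_j,0)$ elsewhere.

Conversely, take a feasible point with $E_2\le0$. The first equation gives $x_j'\le4^s$, so the second gives $|E_1|\le\frac1{8s}$. By Lemma 1 with $\epsilon=0$ we have $Y\ge w$, and $E_0=0$ forces $Y=w$. Hence $E_1=0$ and $x_j'\in\{0,w_j\}$. The second equation now says that $\{j:x_j'>0\}$ solves the instance. □

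### 2.2 Basic polyhedral results

Choosing for each coordinate either $x_i=0$ or $x_i\ge l_{ij}$ writes $X_j$ as a union of at most $2^p$ nonempty pointed polyhedra, which we call *pieces*. The vertices and extreme rays of a piece are its *generators*. Each generator $g$ is labeled with its piece and its block $j(g)$.

Fix one piece in each block. Let $\Lambda$ be the polyhedron of multipliers $\lambda\ge0$ on their generators such that the vertex multipliers of each block sum to one and $\sum_g\lambda_gA_{j(g)}g=b$. Each $\lambda\in\Lambda$ defines a point of $S$ through $x^j=\sum_{j(g)=j}\lambda_gg$. We call this point *basic* if $\lambda$ is a vertex of $\Lambda$. Finally, let
$$C:=\Big\{z\ge0:\ \sum_{j\in N}A_jz^j=0,\ \ G_jz^j\le0\ \ \forall j\in N\Big\}.$$

**Proposition 3.**

1. *Each point of $S$ is a convex combination of basic points plus a vector of $C$.*
2. *At a vertex of $\Lambda$, the blocks with two or more positive multipliers have at most $2m$ positive multipliers in total. Every other block uses one vertex, with multiplier one.*
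3. *$conv(S)+C=conv(S)$ and $conv(S^\epsilon)+C=conv(S^\epsilon)$.*

*Proof.* Every point of $S$ comes from some $\Lambda$. A recession direction of $\Lambda$ vanishes on the vertex multipliers, so it defines a vector of $C$. This gives the first part.

A vertex of $\Lambda$ has at most $n+m$ positive entries, and at least one in each block. If $k$ blocks have two or more, then $k\le m$ and these blocks have at most $m+k$ in total. This gives the second part.

For the third part we argue as in [2, Proposition 23]. If $x$ is in $S$ or $S^\epsilon$ and $z\in C$, then $x+\tau z$ is in the same set for all large $\tau$. □

## 3 Sparse solutions

Define
$$\mathbb N_\epsilon:=\{0\}\cup\bigcup_{k=1}^\infty[k-\epsilon,k+\epsilon],\qquad \delta(\sigma):=14\,\sigma^62^{-\sigma}.$$
There is no tolerance around zero. For $\sigma\ge40$, the function $\delta$ is decreasing and satisfies
$$\delta(\sigma)<0.06,\qquad \delta(\sigma-2)=4(1-2/\sigma)^6\,\delta(\sigma)\ge2\delta(\sigma).\tag{1}$$
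Let $\rho(\epsilon)$ be the least real $\sigma\ge40$ with $2\delta(\sigma)\le\epsilon$. Then
$$\rho(\epsilon)=\log(1/\epsilon)+6\log\log(1/\epsilon)+O(1).$$

### 3.1 A Carathéodory theorem

Eisenbrand and Shmonin [9] reduce the support by exchanging two sets of columns with equal sums. Real columns need not have equal subset sums. Nearly equal sums do not suffice either, since the error is multiplied by entries of $x$, which may be huge.

We therefore exchange entire terms $y_ja_j$ and let a basis absorb the difference. The basic variables may change by large amounts, but we arrange that these amounts are almost integers. A pigeonhole argument relative to a fixed basis is used in [16]. Here the basis changes with the current solution, and a volume bound keeps the basic variables positive. Selecting two sets that are far apart is the partial coloring idea of Beck [4].

We use the formula [20] for the volume of a zonotope in $\mathbb R^r$: the volume of $\sum_j[0,v_j]$ is the sum of $|\det(v_j:j\in J)|$ over all index sets $J$ of size $r$.

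**Lemma 4.** *Let $A\in\mathbb R^{m\times n}$, and let $y\in\mathbb R^n_+$ have $s=\sigma m$ nonzero entries, where $\sigma\ge40$. There are disjoint subsets $U,W,B$ of the support of $y$, with $|U|=|W|\ge2m$, and a vector $h$ with $Ah=0$ such that*

- *$h_j=y_j$ for $j\in U$, and $h_j=-y_j$ for $j\in W$;*
- *$|h_i|\le y_i/2$ and $\mathrm{dist}(h_i,\mathbb Z)\le\delta(\sigma)$ for $i\in B$;*
- *$h_j=0$ otherwise.*

*Proof.* For $j$ in the support let $v_j:=y_ja_j$, and let $r\le m$ be the dimension of the span of these vectors. Choose $r$ of them, indexed by $B$, that span a parallelepiped of maximum volume. Use them as unit vectors, identifying the span with $\mathbb R^B$. (If $r=0$, a point has volume one.) All $r\times r$ determinants are then at most one in absolute value, so $Z:=\sum_j[0,v_j]$ has volume at most $\binom sr$.

Let $R$ be the rest of the support. For $U\subseteq R$ put $z(U):=\sum_{j\in U}v_j\in\mathbb R^B$. Each of the $2^{s-r}$ cubes $z(U)+[0,\frac12]^B$ lies in $Z$ and has volume $2^{-r}$. Hence some point belongs to the cubes of at least $2^{s-2r}/\binom sr$ sets $U$. Any two of these sets satisfy
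$$\|z(U)-z(U')\|_\infty\le\tfrac12.\tag{2}$$

Let $q:=\lfloor2^\sigma/(7\sigma^6)\rfloor$, so that $q\ge1$ and $1/q\le\delta(\sigma)$. Divide $[0,1)$ into $q$ equal intervals. Classify our sets by $|U|$ and, for each $i\in B$, by the interval containing the fractional part of $y_iz_i(U)$. There are at most $(s+1)q^m$ classes. Both $s+1$ and $\binom sr$ are at most $\sum_{k\le m}\binom sk\le(e\sigma)^m$. So the size of some class is at least
$$\Big(\frac{2^\sigma}{4e^2\sigma^2q}\Big)^m\ \ge\ \Big(\frac{7\sigma^4}{4e^2}\Big)^m\ >\ \Big(\frac{e\sigma}{4}\Big)^{4m}\ \ge\ \sum_{k\le4m}\binom sk .$$
This class contains two sets $U_1,U_2$ whose symmetric difference has more than $4m$ elements. Put $U:=U_1\setminus U_2$ and $W:=U_2\setminus U_1$. Since $|U_1|=|U_2|$, we have $|U|=|W|>2m$.

Define $h$ outside $B$ as in the statement, and let
$$h_i:=y_i\big(z_i(U_2)-z_i(U_1)\big)\qquad\forall i\in B.$$
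Then $Ah=0$. Inequality (2) gives $|h_i|\le y_i/2$, and membership in the same class gives $\mathrm{dist}(h_i,\mathbb Z)\le1/q$. □

We can now prove our main result.

**Theorem 5.** *Let $A\in\mathbb R^{m\times n}$. Every $x\in\mathbb Z^n_+$ is a convex combination of vectors $y\in\mathbb N_\epsilon^n$ that satisfy $Ay=Ax$ and have at most $m\rho(\epsilon)$ nonzero entries.*

*Proof.* Write $\rho:=\rho(\epsilon)$. If $x$ has at most $m\rho$ nonzero entries, there is nothing to prove. Otherwise, it suffices to show the following by induction on $s$: if $Ay=Ax$, $y$ has $s>m\rho$ nonzero entries, and $y\in\mathbb N_{\delta(s/m)}^n$, then $y$ has a decomposition of the required kind.

Let $\delta:=\delta(s/m)$ and take $h$ from Lemma 4. Then $y$ is the midpoint of $y+h$ and $y-h$. Let $y'$ be either of these vectors. We have $Ay'=Ax$, and $y'$ has $s'\le s-2m$ nonzero entries.

*Claim:* $y'\in\mathbb N_{2\delta}^n$.

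Outside $B$, the entry $y_j'$ is $0$, $y_j$ or $2y_j$. For $i\in B$, the entry $y_i'$ is within $2\delta$ of an integer. This integer is positive, because $y_i'\ge y_i/2\ge(1-\delta)/2>2\delta$ by (1). ◊

If $s'\le m\rho$, then $y'$ itself is of the required kind, as $2\delta\le2\delta(\rho)\le\epsilon$. Otherwise (1) gives $2\delta\le\delta(s/m-2)\le\delta(s'/m)$, and the induction hypothesis applies to $y'$. □

Since the theorem provides a convex combination, for any linear or concave objective one of the sparse vectors costs no more than $x$.

### 3.2 Consequences

**Corollary 6.** *If $t_j=0$ for all $j\in N$, then every point of $S$ is a convex combination of points of $S^\epsilon$ with at most $m\rho(\epsilon)$ nonzero blocks. In particular, every point of $S(A,b,l)$ is a convex combination of points of $S(A,b,(1-\epsilon)l)$ with at most $m\rho(\epsilon)$ nonzero entries.*

*Proof.* Given $x\in S$, apply Theorem 5 to the matrix with columns $A_jx^j$ and to the all-ones vector. Each resulting $\mu\in\mathbb N_\epsilon^n$ defines a point $(\mu_1x^1,\dots,\mu_nx^n)$ that satisfies the linking equations, and $x$ is a convex combination of these points.

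Since $t_j=0$, we have $kx^j\in X_j$ for every integer $k\ge0$. If $|\mu_j-k|\le\epsilon$ with $k\ge1$, then $\mu_jx^j=(\mu_j/k)(kx^j)$ and $|\mu_j/k-1|\le\epsilon$. So the points belong to $S^\epsilon$. □

For example, consider an uncapacitated semi-continuous flow on any digraph with node set $V$. There is a flow of no greater cost with the same balances that uses $O(|V|\log(1/\epsilon))$ arcs, each carrying at least $1-\epsilon$ times its minimum quantity. For the particular transportation sets in [2, Theorem 21], the exact bound given there is sharper.

We next turn to the question of [16].

**Corollary 7.** *Let $A\in\mathbb R^{m\times n}$, $b\in A\mathbb Z^n_+$, and $k\ge40m$. There is $z\in\mathbb Z^n_+$ with at most $k$ nonzero entries such that, in every norm,*
$$\|Az-b\|\le28\,k\,(k/m)^6\,2^{-k/m}\max_{j\in N}\|a_j\|.$$

*Proof.* Let $\epsilon:=2\delta(k/m)$, so that $\rho(\epsilon)=k/m$. Round any vector given by Theorem 5 to the nearest integer vector. □

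Up to the polynomial factor, this is the decay in $k$ of [16, Theorem 6], with no assumption on the cone and no determinant. The largest column norm appears here with exponent $1$ rather than $(m-1)/m$, so their bound can still be the smaller one for simplicial cones.

### 3.3 Lower bounds

A standard construction with powers of two shows that the leading term of Theorem 5 is exact.

**Proposition 8.** *For all $m$ and $\epsilon$, there is a system of $m$ equations with a nonnegative integer solution, all of whose solutions in $\mathbb N_\epsilon^n$ have at least $m(\log(1/\epsilon)-2\log\log(1/\epsilon)-O(1))$ nonzero entries.*

*Proof.* By taking $m$ disjoint copies, it suffices to treat $m=1$. Let $s$ be the largest integer with $\epsilon(s^2+1)2^s\le1$. Put $M:=s2^s$, $a_j:=M+2^{j-1}$ for $j=1,\dots,s$, and $b:=\sum_ja_j=sM+2^s-1$.

Suppose $y\in\mathbb N_\epsilon^s$ and $a^\top y=b$, and let $z$ be the nearest integer vector. Then $|a^\top z-b|\le\epsilon b<1$, so $a^\top z=b$. If $\sum_jz_j>s$, then $a^\top z\ge(s+1)M>b$. If $\sum_jz_j<s$, then $a^\top z<sM<b$. Hence $z$ writes $2^s-1$ as a sum of exactly $s$ powers of two. Fewer than $s$ powers never suffice, so no power is repeated. Therefore $z_j=1$ for all $j$. □

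**Proposition 9.** *For all $m\ge3$ and $\epsilon$, there is a nonempty set $S(A,b,l)$ with $m$ equations such that every point of $S(A,b,(1-\epsilon)l)$ has $\Omega(m\log(1/\epsilon))$ nonzero entries. Moreover, for every $s$ there is a nonempty set $S(A,b,l)$ with three equations, all of whose points have $s$ nonzero entries.*

*Proof.* Take the equations $E_0=E_1=E_2=0$ of Lemma 1, with $l=w$. The point $w$ is feasible. By the lemma, all $s$ variables are positive at every point of the relaxed set whenever $0\le\epsilon\le s^{-2}4^{-s}$. This proves the second statement. For the first, choose the largest such $s$ and take $\lfloor m/3\rfloor$ disjoint copies. □

## 4 Extended formulation for $conv(S)$ within a tolerance

We now allow arbitrary $t_j$, and in particular finite upper bounds. Solutions may then be dense, but a basis of maximum volume can still absorb all rounding errors. We combine this with a rounded dynamic program as in [13], and with a disjunction over the largest terms, in the spirit of the approximate knapsack formulations of [5].

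**Theorem 10.** *Fix $m$ and $p$. In time polynomial in $L$ and $1/\epsilon$, one can construct an extended formulation of a polyhedron $Q$ with*
$$conv(S)\subseteq Q\subseteq conv(S^\epsilon).$$
*If a linear function has a finite minimum over $S$, then a point of $S^\epsilon$ whose value is at most this minimum can be found in time polynomial in $L$ and $1/\epsilon$.*

*Proof.* As $p$ is fixed, all generators can be listed in polynomial time. Let $\eta:=\epsilon/(4n+12m+4)$. The positive multipliers of basic points lie in $[1/H,H]$, for a computable $H$ with $\log H$ polynomial in $L$. So there is a grid of polynomially many positive rationals, including $1$, such that each of these multipliers $\lambda$ satisfies $|\lambda-\hat\lambda|\le\eta\hat\lambda$ for some $\hat\lambda$ in the grid.

A *pattern* consists of a set $F$ of at most $3m$ generators, a grid weight $\hat\lambda_g$ for each $g\in F$, and a subset $B\subseteq F$. Blocks that meet $F$ are *fixed*, and the others are *free*. Put $v_g:=\hat\lambda_gA_{j(g)}g$, with $\hat\lambda_g:=1$ for $g\notin F$. We require the following.

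- In each fixed block, the generators in $F$ belong to one piece, and the weights of the vertices among them sum to a number in $[\frac1{1+\eta},\frac1{1-\eta}]$.
- The vectors $v_g$, $g\in B$, are linearly independent and their span contains $b$. Let $\beta\in\mathbb R^B$ be the coordinate vector of $b$.
- Every $g\in F$ is *admissible*, meaning that $v_g$ lies in this span and has coordinate vector $\alpha_g\in[-1,1]^B$.

There are polynomially many patterns. Given a pattern, a *selection* $R$ consists of one admissible vertex from each free block, such that
$$\Big\|\beta-\sum_{g\in F}\alpha_g-\eta\sum_{g\in R}\lfloor\alpha_g/\eta\rfloor\Big\|_\infty\le(n+3m)\eta.\tag{3}$$
For a selection $R$ and $e\in[-\eta,\eta]^F$, define
$$f:=\beta-\sum_{g\in F}(1+e_g)\alpha_g-\sum_{g\in R}\alpha_g\ \in\mathbb R^B,$$
and set $f_g:=0$ for $g\in F\setminus B$. Let $x(R,e)$ be the point with multiplier $\hat\lambda_g(1+e_g+f_g)$ for $g\in F$, one for $g\in R$, and zero elsewhere.

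*Claim 1:* $x(R,e)\in S^\epsilon$.

The linking equations hold by the definition of $f$. By (3), $\|f\|_\infty\le2(n+3m)\eta$, so $|e_g+f_g|\le\kappa:=\epsilon/2-\eta$. Hence all multipliers are nonnegative. In a fixed block, the vertex multipliers sum to some
$$\mu\in\Big[\frac{1-\kappa}{1+\eta},\frac{1+\kappa}{1-\eta}\Big]\subseteq[1-\epsilon,1+\epsilon].$$
That block is therefore $\mu$ times a point of its piece. Free blocks are at vertices of pieces. ◊

*Claim 2:* Every basic point equals some $x(R,e)$.

Let $\lambda$ be its multipliers. Round the at most $2m$ multipliers in part 2 of Proposition 3 to the grid, and put their generators in $F$. Among all vectors $v_g$ with $\lambda_g>0$, choose a basis $B$ of their span with maximum volume, and add it to $F$. By Cramer's rule, every generator in use is admissible, so we have a pattern. Let $R$ consist of the remaining generators in use, and let $e_g:=\lambda_g/\hat\lambda_g-1$ for $g\in F$. Then $f=0$. This implies (3), and $x(R,e)$ is the given point. ◊

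For a fixed pattern, the selections correspond to the source–sink paths of a layered digraph. It has one layer per free block, its nodes record the partial sums of the vectors $\lfloor\alpha_g/\eta\rfloor$, and its arcs are labeled by admissible vertices. Final nodes satisfying (3) are joined to the sink. Each layer has $(O(n/\eta))^m$ nodes.

The point $x(R,e)$ is an affine function of $e$ and the incidence vector of the path. Hence the convex hull of these points is an affine image of the product of a unit flow polytope and a box. Disjunctive programming [3] gives a polynomial-size formulation of the convex hull $Q_0$ of the union of these polytopes over all patterns. Let $Q:=Q_0+C$. Both inclusions follow from the claims and Proposition 3.

By Proposition 3, a finite minimum over $S$ is attained at a basic point. For each pattern, the best $x(R,e)$ is found by a shortest path computation and a minimization over a box. We return the best of these points. □

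Theorem 10 applies to the single-node set of [2] with arbitrary exogenous supplies, lower bounds, upper bounds, inflows and outflows. It also applies to their general transportation set with a fixed number of customers. In both cases the demand constraints are not relaxed.

## 5 Mixed-integer programs with few constraints

Consider the problem
$$\min\{c^\top x:\ Ax=b,\ \ 0\le x\le u,\ \ x_j\in\mathbb Z\ \ \forall j\in I\},\tag{4}$$
where $A$ has $m$ rows and $I\subseteq N$. Upper bounds may be infinite, and the finite ones are integers for $j\in I$.

**Definition 11.** *A vector $y$ is an $\epsilon$-solution of (4) if $Ay=b$, $0\le y_j\le u_j$ for all $j\notin I$, and each $y_j$ with $j\in I$ is within $\epsilon$ of an integer in $[0,u_j]$.*

This tolerance is absolute, however large the variables are. Unlike in Section 3, it also applies around zero, and an integer variable may exceed one of its bounds by $\epsilon$.

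As in Gomory's group relaxation [11], we choose the nonbasic variables by dynamic programming and track the basic variables modulo one. The difficulty is that the basic variables must also respect their bounds, and their ranges may be exponentially large. We show that there is an approximate solution in which each basic variable either can be tracked accurately or is far from its bounds.

### 5.1 A basis that separates two scales

We use the greedy rule for bases of large volume [7]. Given rational vectors in $\mathbb R^m$, repeatedly select the one farthest from the span of those already selected. In the orthonormal basis obtained by Gram–Schmidt, the $k$-th coordinate of every vector is at most the $k$-th distance in absolute value. So the selected basis has at least $1/m!$ of the maximum volume. By Cramer's rule, every given vector has coefficients of absolute value at most $m!$ in this basis.

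**Lemma 12.** *Let $A$ have rank $m$, let $D_j>0$ for $j\in N$, let $M\ge2$ be an integer, and put $T:=m!\,M$. In polynomial time one can find $\theta\in[T^{-2m-1},T^{-1}]$ and a basis $B$, partitioned into $B^0\subseteq I$ and $B^+$, such that $\alpha:=A_B^{-1}A$ satisfies*
$$|\alpha_{ij}|\,\theta D_j\le1/M\qquad\forall i\in B^0,\ j\in N,\tag{5}$$
$$|\alpha_{ij}|\,D_j\le m!\,D_i\qquad\forall i\in B^+,\ j\in N,\tag{6}$$
$$|\alpha_{ij}|\le\theta D_i/M\qquad\forall i\in B^+,\ j\in I.\tag{7}$$

*Proof.* For $\tau>0$, consider the family consisting of $a_j$ for $j\in I$ and $\tau D_ja_j$ for $j\in N$. The absolute determinant of any $m$ members is a monomial in $\tau$ of degree at most $m$. Let $\Phi(\tau)$ be the maximum of these monomials. Then $\log\Phi$ is a convex piecewise linear function of $\log\tau$ with at most $m$ breakpoints. So for one of the $m+1$ values $\theta\in\{T^{-1},T^{-3},\dots,T^{-2m-1}\}$, the function $\Phi$ is a single monomial on $[\theta/T,\theta T]$.

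Apply the greedy rule at $\tau=\theta$. Let $B^0$ and $B^+$ index the selected members of the first and second kind, and let $\phi(\tau)$ be their monomial. On $[\theta/T,\theta T]$, the ratio $\phi/\Phi$ is a constant times an integer power of $\tau$. It never exceeds one, and it is at least $1/m!$ at $\theta$. Since $T>m!$, the exponent is zero.

Thus, for every $\tau$ in the interval, all members of the family have coefficients of absolute value at most $m!$ in the selected basis. Taking $\tau=\theta T$, $\theta$ and $\theta/T$ gives (5), (6) and (7), respectively. The algorithm tries all $m+1$ values of $\theta$ and checks these inequalities. □

### 5.2 The algorithm

Let $P$ be the continuous relaxation of the feasible set of (4).

**Proposition 13.** *Let $u$ be finite and let $\nu\ge1$ be an integer. There is an algorithm with running time $\nu^{O(m^2)}(m/\epsilon)^{O(m^3)}\mathrm{poly}(L)$ that either fails or returns an $\epsilon$-solution in which at most $m$ variables of $I$ are fractional. It does not fail if every vertex of $P$, as well as some feasible point of (4), has at most $\nu$ nonzero entries.*

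*Proof.* The algorithm checks its output, so we may assume the hypothesis. Let $x$ be a feasible point with at most $\nu$ nonzero entries. It is used only in the analysis.

Compute $D_j:=\max_{z\in P}z_j-\min_{z\in P}z_j$. Substitute the variables with $D_j=0$ and delete redundant rows. If no row remains, set the other variables to zero. So assume that $D>0$ and that $A$ has rank $m\ge1$. Put
$$s:=(2m+1)\nu,\qquad q:=\lceil2/\epsilon\rceil,\qquad K:=q^m,\qquad M:=4msqK,$$
and apply Lemma 12. Define $\gamma_i:=1/q$ for $i\in B^0$, and $\gamma_i:=\theta D_i/(4m)$ for $i\in B^+$.

For each $i\in B$, compute vertices of $P$ that minimize and maximize the $i$-th coordinate. Let $x^*$ be the average of these $2m$ vertices. Then
$$\frac{D_i}{2m}\le x_i^*\le u_i-\frac{D_i}{2m}\qquad\forall i\in B.\tag{8}$$
The supports of $x$ and $x^*$ together have at most $s$ elements.

*Claim 1:* There is $\bar x$ with $A\bar x=b$ such that

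- (a) for $j\notin B$, $\bar x_j$ lies between $x_j$ and $x_j^*$, and is an integer if $j\in I$;
- (b) for $i\in B$, $\mathrm{dist}(\bar x_i-x_i,\mathbb Z)\le1/q$;
- (c) for $i\in B^0$, $|\bar x_i-x_i|\le1/q$;
- (d) for $i\in B^+$, $\gamma_i\le\bar x_i\le u_i-\gamma_i$.

Let $d:=x^*-x$, so that $Ad=0$ and $|d_j|\le D_j$. For $k=0,\dots,K$, define $g^k\in\ker A$ by its nonbasic entries: $g^k_j$ is $k\theta d_j$, rounded toward zero if $j\in I$. By Dirichlet's pigeonhole argument, there are $k<k'$ such that $h:=g^{k'}-g^k$ satisfies $\mathrm{dist}(h_i,\mathbb Z)\le1/q$ for all $i\in B$. Put $\bar x:=x+h$. This gives (b).

For $j\notin B$ we have $h_jd_j\ge0$ and $|h_j|\le K\theta|d_j|\le|d_j|$, which gives (a). At most $s$ of these $h_j$ are nonzero. So (5) yields $|h_i|\le sK/M\le1/q$ for $i\in B^0$, which is (c).

Let $\lambda:=(k'-k)\theta\in[\theta,1]$. For $j\notin B$ we have $|h_j-\lambda d_j|\le1$, and this difference vanishes unless $j\in I$ and $d_j\ne0$. Since $A(h-\lambda d)=0$, inequality (7) gives
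$$|h_i-\lambda d_i|\le s\theta D_i/M\le\gamma_i\qquad\forall i\in B^+.$$
By (8), $x_i+\lambda d_i$ lies in $[2\gamma_i,u_i-2\gamma_i]$. This proves (d). ◊

*Claim 2:* Suppose that $Ay=b$, that the nonbasic entries of $y$ satisfy their bounds and integrality constraints, and that
$$|y_i-\bar x_i|\le\gamma_i,\qquad\mathrm{dist}(y_i-\bar x_i,\mathbb Z)\le1/q\qquad\forall i\in B.\tag{9}$$
Then $y$ is an $\epsilon$-solution.

For $i\in B^0$, part (c) gives $|y_i-x_i|\le2/q\le\epsilon$. For $i\in B^+$, part (d) gives $0\le y_i\le u_i$. If moreover $i\in I$, then (b) gives $\mathrm{dist}(y_i,\mathbb Z)\le\epsilon$. ◊

It remains to find such a $y$ without knowing $\bar x$. An *assignment* consists of a set $J$ of at most $s$ nonbasic indices, including all those with $x_j^*\ne0$, and of a *value* for each $j\in J$. A value is a number $y_j\in[0,u_j]$ with $|y_j-x_j^*|\le D_j$, which must be an integer if $j\in I$. The other nonbasic variables are zero, and the equations determine
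$$y_i=x_i^*-\sum_{j\in J}\alpha_{ij}(y_j-x_j^*)\qquad\forall i\in B.$$
By (a), $\bar x$ comes from an assignment.

A *label* of a value $y_j$ is a pair $(\sigma,\tau)\in\mathbb Z^B\times\{0,\dots,2sq-1\}^B$ such that, for all $i\in B$,
$$\Big|\alpha_{ij}(y_j-x_j^*)-\frac{\sigma_i\gamma_i}{2s}\Big|\le\frac{\gamma_i}{2s},\qquad\mathrm{dist}\Big(\alpha_{ij}y_j-\frac{\tau_i}{2sq},\ \mathbb Z\Big)\le\frac1{2sq}.$$
Every value has a label. Fix labels for the values of $\bar x$. Any labeled assignment with the same sum of labels satisfies (9), since the two assignments involve at most $2s$ values together.

By (5), (6) and $\theta\ge T^{-2m-1}$, all entries of labels are bounded in absolute value by $T^{O(m)}$. Hence there are $T^{O(m^2)}$ labels and sums of at most $s$ labels. Finding a value of variable $j$ with a given label is a mixed-integer feasibility problem in $m+1$ variables. It can be solved in time $2^{O(m^3)}$ times a polynomial [14, 17].

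We now process the nonbasic variables one at a time. For each current cardinality of $J$ and each current sum of labels, we keep one partial assignment, if one exists. One of the final assignments has the same sum as $\bar x$, and we test them all. Only basic variables can violate integrality. The running time is
$$T^{O(m^2)}\,\mathrm{poly}(L)=\nu^{O(m^2)}(m/\epsilon)^{O(m^3)}\,\mathrm{poly}(L).\qquad\square$$

With Theorem 5 and Proposition 13 we obtain the main result of this section.

**Theorem 14.** *Suppose that (4) has an optimal solution, of value $OPT$. An $\epsilon$-solution $y$ with $c^\top y\le OPT$, in which at most $2m+3$ variables of $I$ are fractional, can be computed in time*
$$n^{O(m^2)}(m/\epsilon)^{O(m^3)}\,\mathrm{poly}(L).$$
*If $u_j=\infty$ for all $j\in N$, then the factor $n^{O(m^2)}$ can be omitted.*

*Proof.* We use the standard bounds on the size of feasible and optimal solutions of mixed-integer programs [19]. In each use, $H$ denotes a suitable computable integer of polynomial encoding length.

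We first ignore the objective and assume that (4) is feasible. In the general case, replace infinite upper bounds by $H$ and apply Proposition 13 with $\nu=n$.

Now let $u=\infty$. Use the greedy rule to choose $J\subseteq I$ indexing a basis of the span of $\{a_j:j\in I\}$. Consider the system
$$Ax+A_J(w^+-w^-)=b,\qquad x\ge0,\qquad0\le w^\pm\le\epsilon/2,\qquad x_j\in\mathbb Z\ \ \forall j\in I.\tag{10}$$
Choose $\epsilon'$ with $m!\,m\rho(\epsilon')\,\epsilon'\le\epsilon/2$ and $\rho(\epsilon')=O(m\log(m/\epsilon))$.

*Claim:* System (10) has a solution with at most $m\rho(\epsilon')+2m$ nonzero entries.

Take a feasible point of (4). Apply Theorem 5 with tolerance $\epsilon'$ to its integer part, and round one of the resulting vectors. The residual caused by rounding equals $A_Jw$ for some $w$ with $\|w\|_\infty\le m!\,m\rho(\epsilon')\,\epsilon'\le\epsilon/2$. By Carathéodory's theorem for cones, the continuous part can be chosen with at most $m$ nonzero entries. ◊

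Keeping the zero entries at zero, we may also assume that $\sum_jx_j\le H$. Append to (10) the equation $\sum_jx_j+x_0=H$, with $x_0\ge0$. Give $x$ and $x_0$ the upper bound $H+1$, which is never attained. Every vertex of the relaxation then has at most $3m+1$ nonzero entries. So Proposition 13 applies, with tolerance $\epsilon/2$ and $\nu=\lceil m\rho(\epsilon')\rceil+3m+1$. Adding $w^+-w^-$ to the entries of its output indexed by $J$ gives an $\epsilon$-solution of (4). At most $2m+1$ variables of $I$ are fractional, and the running time is $(m/\epsilon)^{O(m^3)}\mathrm{poly}(L)$.

To handle the objective, add the constraint $c^\top x\le v$ with a slack variable. This raises $m$ by one. The above procedure succeeds whenever $v\ge OPT$, and any output has cost at most $v$. The number $OPT$ is a fraction whose numerator and denominator are bounded in absolute value by some $H$.

Starting from $[-H-1,H]$, bisection maintains an interval $[v_-,v_+]$ such that $v_-<OPT$ and the procedure succeeds at $v_+$. Stop when its length is below $1/H^2$. If $v_+\le OPT$, we are done. Otherwise $OPT$ is the only fraction in the interval with denominator at most $H$. So we also test this fraction, if it exists, and return the cheapest output. □

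For a pure integer program, rounding $y$ gives an integer vector within the bounds that violates each equation by at most $(2m+3)\epsilon\Delta$. For feasibility problems, Theorem 14 therefore replaces the exponential dependence on $1/\epsilon$ in [6] by a polynomial one, at the price of the factor $n^{O(m^2)}$ when there are upper bounds. For optimization the two guarantees differ, since rounding $y$ may raise its cost by $(2m+3)\epsilon\|c\|_\infty$.

If the data are integers and $(2m+3)\epsilon\Delta<1$, the rounded vector is exactly feasible. Hence no algorithm for this problem is polynomial in $L$ and $\log(1/\epsilon)$, even for $m=1$, unless $\mathcal P=\mathcal{NP}$.

## 6 Conclusions

A small number of linking constraints does not make semi-continuous sets sparse or tractable in the exact sense. Under a tolerance $\epsilon$ it does, whatever the coefficients. Without upper bounds, about $m\log(1/\epsilon)$ nonzero variables suffice, for integer as well as semi-continuous variables. With upper bounds, a fixed number of constraints still gives algorithms that are polynomial in the input size and $1/\epsilon$. The exponents in our bounds are large, and we have not tested the algorithms computationally.

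Two questions remain open. The first is whether the factor $n^{O(m^2)}$ in Theorem 14 can be removed in the presence of upper bounds. The second is whether, given a point of $S(A,b,l)$, a sparse point as in Corollary 6 can be computed in polynomial time when $m$ is part of the input.
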